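# Nonexpansive DC Retractions onto Convex Sets and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radial retraction onto a convex body is a DC mapping, but it may stretch distances arbitrarily. The metric projection is nonexpansive, but it need not be DC. In this paper, we prove that every nonempty closed convex set in the Euclidean space $\mathbb R^n$ admits a retraction with both properties. It can be taken within relative error $\epsilon\le 1$ of the projection, and its components have explicit DC decompositions with a common concave part. The Lipschitz constant of this part is at most $4\sqrt n/\epsilon$, which is the optimal order for $n\ge2$. For a compact convex set with interior points, a DC retraction can also send the complement into the boundary. We obtain this with Lipschitz constant one in every normed plane and in Euclidean three-space, and with constant arbitrarily close to one in Euclidean spaces of higher dimension. Consequences are drawn for location problems and for compromise programming.

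**Key Words.** Difference of convex functions, nonexpansive retractions, gauges, location theory, multiple-criteria decision making.

## 1. Problem Formulation

A function is DC if it is a difference of two convex functions, and a mapping is DC if its components are (Refs. 1–2). Blanquero and Carrizosa (Ref. 3) decompose explicitly a gauge of a DC mapping, and use this to solve location problems over a parametrized boundary. For a planar convex region $S$ with gauge $\gamma$, their parametrization is $x/\gamma(x)$, with $x$ on the unit circle. The associated mapping

$$\pi(x)=x/\max\{1,\gamma(x)\}\tag{1}$$

is a DC retraction onto $S$; that is, it takes its values in $S$ and fixes every point of $S$. It is also the tool by which Veselý and Zajíček extend DC mappings from convex sets (Ref. 4, Theorem 2.3).

The drawback of (1) is that it distorts distances. For the rectangle $[-1/2,1/2]\times[-\alpha,\alpha]$, the points $(1/2,\alpha)$ and $(1/2,2\alpha)$ have images at distance $1/4$, however small $\alpha$ is. The metric projection never increases distances, but it may lack directional derivatives, even in the plane (Refs. 5–6), and then it is not DC. Retractions built from Steiner points (Refs. 7–8) come with Lipschitz bounds that grow with the dimension.

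In this paper, we ask whether a retraction can be DC and nonexpansive at the same time. The question does not seem to have been considered before. We answer it affirmatively for all closed convex sets in Euclidean space, and we determine the order of the best decomposition. Section 2 adds the requirement, natural for a forbidden region, that exterior points be sent to the boundary.

Let $|\cdot|$ denote the Euclidean norm. Let $S\subset\mathbb R^n$ be nonempty, closed, and convex, with distance function $d$ and metric projection $P$. We say that $h$ *controls* a mapping $R=(R_1,\dots,R_n)$ if all the functions $h\pm R_i$ are convex. Then $h$ is convex, and $R_i=(R_i+h)-h$ is a DC decomposition.

Throughout, $Z$ is a random vector with density $2^{-n}\exp(-\|z\|_1)$, and $\sigma(z)=(\operatorname{sgn}z_1,\dots,\operatorname{sgn}z_n)$. Thus, $EZ=E\sigma(Z)=0$ and $E|Z|^2=2n$. If $\phi$ is locally Lipschitz and its gradient has polynomial growth, integration by parts gives

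$$t\,E\nabla\phi(x+tZ)=E[\phi(x+tZ)\sigma(Z)],\qquad t>0.\tag{2}$$

For Lipschitz $\phi$ and a weight $\omega$ of polynomial growth, $E[\phi(x+tZ)\omega(Z)]$ can be differentiated under the expectation at every $(x,t)$ with $t>0$. This follows from the Rademacher theorem and dominated convergence.

The construction combines two known devices. Formula (2) turns an average of gradients into a signed average of values, as for the Steiner point (Ref. 9). The radius of averaging is defined implicitly, as for the regularized distance of Lieberman (Ref. 10). Fix $0<\epsilon\le1$, and put

$$\lambda=3\sqrt n/\epsilon,\qquad s=\sqrt{2n}\le\lambda/2,\qquad D(x,t)=[E\,d(x+tZ)^2]^{1/2}.$$

**Lemma 1.1.** For each $x$, the equation $D(x,r)=\lambda r$ has a unique solution $r(x)\ge0$. The function $r$ is convex, and $d\le\lambda r\le2d$.

**Proof.** The function $D$ is convex, being the $L_2$-norm of a family of nonnegative convex functions, and it is $s$-Lipschitz in $t$. Hence, $\lambda t-D(x,t)$ increases strictly from $-d(x)$ to infinity, and it has a unique zero. The epigraph of $r$ is the convex set $\{D\le\lambda t\}$. Finally, $d(x)\le D(x,t)\le d(x)+st$, where the first inequality is Jensen's. This gives the bounds. □

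**Proposition 1.1.** Let $S\subset\mathbb R^n$ be nonempty, closed, and convex, and let $0<\epsilon\le1$. Then,

$$R(x)=E\,P(x+r(x)Z)\tag{3}$$

is a nonexpansive retraction onto $S$, and $|R-P|\le\epsilon d$. Moreover, $R$ is DC and is controlled by $h=\lambda^2r$, whose Lipschitz constant is at most $4\sqrt n/\epsilon$.

**Proof.** The mapping $R$ is continuous, its values are averages of points of $S$, and $r=0$ on $S$. Thus, $R$ is a retraction. Also,

$$|R-P|\le sr\le(2s/\lambda)d\le\epsilon d.$$

*Step 1: $R$ is nonexpansive.* Let $G=I-P$, which is the gradient of $d^2/2$ and is nonexpansive. Its Jacobian $B$ exists almost everywhere, is symmetric, and satisfies $0\preceq B\preceq I$. Differentiating $|G|^2=d^2$ gives $BG=G$.

Fix $x\notin S$, write $r=r(x)$, and evaluate $G$ and $B$ at $x+rZ$. Define $\alpha,\beta\ge0$ by

$$\beta(v)^2=E\langle Bv,v\rangle,\qquad\alpha(v)^2=|v|^2-\beta(v)^2.$$

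We have

$$E\langle G,Z\rangle=E\langle G(x+rZ)-G(x),Z\rangle\le s^2r\le\lambda^2r/4.$$

The implicit function theorem, applied to $D^2=\lambda^2r^2$, therefore gives

$$\nabla r=EG/(\lambda^2r-E\langle G,Z\rangle),$$

with denominator at least $3\lambda^2r/4$. By the Cauchy–Schwarz inequality,

$$|E\langle G,w\rangle|=|E\langle BG,w\rangle|\le(E|G|^2)^{1/2}\beta(w)=\lambda r\beta(w).$$

Consequently,

$$|\langle\nabla r,w\rangle|\le[4/(3\lambda)]\,\beta(w).\tag{4}$$

Likewise, $|E\langle v,BZ\rangle|\le s\beta(v)$. Differentiating (3), we obtain

$$R'(x)w=(I-EB)w-E[BZ]\,\langle\nabla r,w\rangle,$$

and so

$$|\langle v,R'(x)w\rangle|\le\alpha(v)\alpha(w)+(2/3)\beta(v)\beta(w)\le|v||w|.$$

A segment meets $S$ in a possibly empty subsegment, on which $R$ is the identity. Applying the mean-value inequality to the remaining parts shows that $R$ is nonexpansive. In the same way, (4) shows that $h$ is Lipschitz with constant $4\lambda/3=4\sqrt n/\epsilon$.

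*Step 2: $h$ controls $R$.* For each $z\in\mathbb R^n$, the function

$$F_z(x,t)=d(x+tz)^2/(2t)+\lambda^2t/2$$

is jointly convex for $t>0$. Evaluate $G$ now at $x+tz$. The subgradient inequality for $d$ at that point gives

$$t\langle G,z\rangle\ge|G|^2-|G|d(x).$$

Hence,

$$2t^2\partial_tF_z=2t\langle G,z\rangle-|G|^2+\lambda^2t^2\ge\lambda^2t^2-d(x)^2,$$

so $F_z(x,\cdot)$ is nondecreasing for $t>r(x)$.

Put

$$q_z(x)=\inf\{F_z(x,t):t>r(x)\}.$$

This function is convex, because $F_z$ and $r$ are convex. It equals $F_z(x,r(x))$ outside $S$, and it vanishes on $S$. By the definition of $r$ and by (2),

$$Eq_Z=h,\qquad R(x)=x-E[q_Z(x)\sigma(Z)].$$

Therefore,

$$h(x)\pm R_i(x)=\pm x_i+E[q_Z(x)(1\mp\sigma_i(Z))],\tag{5}$$

and the right-hand side is convex. □

This yields a DC version of the Kirszbraun theorem for convex domains. The corresponding piecewise linear theorem for finite domains is due to Brehm (Ref. 11). The extension of Ref. 4, which uses (1), need not preserve the Lipschitz constant.

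**Corollary 1.1.** Let $f:S\to\mathbb R^m$ have components $f_i=f_i^+-f_i^-$, with $f_i^\pm$ convex and $K$-Lipschitz on $S$. Then, $f\circ R$ extends $f$ to $\mathbb R^n$ with the same range and, for every norm on $\mathbb R^m$, the same Lipschitz constant. It has the DC decomposition

$$f_i\circ R=(f_i^+\circ R+K\sqrt n\,h)-(f_i^-\circ R+K\sqrt n\,h).$$

**Proof.** Only the decomposition needs proof, and we argue as in Proposition 1.1 of Ref. 3. On $S$, each $f_i^\pm$ is a supremum of affine functions whose slopes $u$ satisfy $|u|\le K$. For such $u$, the function

$$\langle u,R\rangle+K\sqrt n\,h=\sum_j|u_j|\,[h+(\operatorname{sgn}u_j)R_j]+(K\sqrt n-\|u\|_1)h$$

is convex. Taking suprema completes the proof. □

The constant in Proposition 1.1 does not depend on the shape of $S$. Its dependence on $n$ and $\epsilon$ cannot be improved.

**Proposition 1.2.** Let $n\ge2$ and $0<\epsilon\le1$. There is a closed convex set $S\subset\mathbb R^n$ with the following property. If $R$ is a nonexpansive retraction onto $S$ with $|R-P|\le\epsilon d$, and an $L$-Lipschitz function $h$ controls $R$, then

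$$L\ge\sqrt n/(8000\,\epsilon).$$

**Proof.** *Case 1: $\epsilon>1/144$.* Let $S=\mathbb R^n_+$. We choose signs adaptively, as in the lower bound of Ref. 12. Letting $\tau\to\infty$ in $|R(x)-\tau e_i|\le|x-\tau e_i|$ gives $R_i(x)\ge x_i$. Also, $R_i\ge0$ and $|R(x)|\le|x|$.

Suppose that $x$ has $k\le n/17$ entries equal to $\pm1$ and all other entries zero. For some $i$ with $x_i=0$, we have $R_i(x)\le\sqrt{k/(n-k)}\le1/4$. Since $h-R_i$ is convex,

$$\tfrac12[h(x+e_i)+h(x-e_i)]-h(x)\ge\tfrac12[R_i(x+e_i)+R_i(x-e_i)]-R_i(x)\ge\tfrac14.$$

Thus, one of the steps $\pm e_i$ increases $h$ by at least $1/4$. Starting at the origin and taking $K=\lfloor n/17\rfloor+1$ steps, we obtain $L\sqrt K\ge K/4$. Hence, $L\ge\sqrt n/17$, which suffices.

*Case 2: $\epsilon\le1/144$.* Put $N=\lfloor1/(144\epsilon)\rfloor$ and $m=\lfloor n/2\rfloor$. Let $Q\subset\mathbb R^2$ be the region on and below the polygonal line with vertices $(k/N,-k^2/(2N^2))$, $k\in\mathbb Z$. Let $S=Q^m\times\mathbb R^{n-2m}$.

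The point $(\xi,1)$ projects onto the $k$th vertex of $Q$ when $a_k\le\xi\le b_k$, where

$$a_k,\,b_k=k/N+[1+k^2/(2N^2)](k\mp1/2)/N.$$

For $0\le k<N$,

$$b_k-a_k\ge1/N,\qquad1/N\le a_{k+1}-b_k\le2/N.$$

The $2N+1$ nodes $a_0,b_0,\dots,b_{N-1},a_N$ lie in $[-1/2,5/2]$. At each of them, $(\xi,1)$ is within distance $3$ of $Q$.

Choose independent random nodes $\xi_1,\dots,\xi_m$, giving mass $1/4$ to each of $a_0,a_N$ and spreading the remaining mass uniformly over all nodes. Every node then has probability at least $1/(6N)$. Let $x=(\xi_1,1,\dots,\xi_m,1)$, completed by a zero if $n$ is odd. Put

$$\Delta_j=|R_{2j-1}(x)-P_{2j-1}(x)|,$$

so that $\sum_j\Delta_j\le3\epsilon m$. Select a subgradient of $h$ at each such $x$, and let $\zeta_j$ be its coordinate number $2j-1$.

Fix all the nodes except $\xi_j$. The mean slope of $P_{2j-1}$ is zero on $[a_k,b_k]$ and at least $1/2$ on $[b_k,a_{k+1}]$. Since $h-R_{2j-1}$ is convex, the mean slope of $h$ increases from the first interval to the second by at least

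$$1/2-N[\Delta_j(a_k)+2\Delta_j(b_k)+\Delta_j(a_{k+1})].$$

Summing over $k$ and using the convexity of $h$, we get

$$\zeta_j(a_N)-\zeta_j(a_0)\ge N/2-2N\sum_{\text{nodes}}\Delta_j.$$

It follows that $E|\zeta_j|\ge N/8-3N^2E\Delta_j$. Summing over $j$ gives

$$L\sqrt m\ge mN/8-9N^2\epsilon m\ge mN/16.$$

Since $m\ge n/3$ and $N\ge1/(288\epsilon)$, the bound follows. □

**Remark 1.1.** Finite dimension is essential. For the positive cone of $\ell_2$, Case 1 can be run with any number $K$ of arbitrarily short steps. A continuous convex $h$ is Lipschitz near the origin, and its constant would be at least $\sqrt K/4$ for every $K$. Thus, no nonexpansive retraction onto this cone is delta-convex in the sense of Ref. 2.

## 2. Retractions onto the Boundary

In this section, $S$ is a convex body, that is, a compact convex set with interior points. The mapping (3) may send an exterior point into $\operatorname{int}(S)$. We call a retraction onto $S$ a *boundary retraction* if it sends $\mathbb R^n\setminus S$ into $\operatorname{bd}(S)$.

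We use three published facts, which give the DC property without an explicit decomposition:

- Compositions of locally DC mappings are locally DC (Ref. 1).
- A locally DC mapping on an open convex set is DC (Ref. 1).
- A bi-Lipschitz, locally DC bijection between open subsets of $\mathbb R^n$ has a locally DC inverse (Ref. 2, Theorem 5.2).

**2.1. Normed Planes.** Nonexpansive retractions onto convex sets in normed planes were constructed by Karlovitz (Ref. 13). We obtain a DC one by winding a string around $S$.

Let $\|\cdot\|$ be a norm on $\mathbb R^2$. Let $c:\mathbb R\to\operatorname{bd}(S)$ be a periodic clockwise parametrization by arc length in this norm. For $x\notin S$, choose $t$ so that the line directed from $c(t)$ to $x$ supports $S$ and has $S$ on its right. Put

$$R(x)=c(t+\|x-c(t)\|).\tag{6}$$

The value does not depend on the choice of $t$. For $x\in S$, put $R(x)=x$.

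**Proposition 2.1.** For every planar norm and every planar convex body, (6) defines a DC boundary retraction which is nonexpansive in that norm.

**Proof.** The curve $c$ is Lipschitz, and its right derivative moves monotonically around the unit circle of the norm. That derivative has locally bounded variation, so $c$ is DC.

Fix $x^0\notin\operatorname{int}(S)$, and rotate the axes so that $x^0$ lies vertically above an interior point. The upper boundary of $S$ is the graph of a concave function $\phi$ on an interval $[\alpha,\beta]$. We may assume that $c(0)=a:=(\alpha,\phi(\alpha))$. Let

$$V=\{x:\alpha<x_1<\beta,\ x_2\ge\phi(x_1)\}.$$

For $x\in V$, follow the graph from $a$ to the contact point in (6), and then go straight to $x$. If $x$ is on the graph, follow the graph all the way. This path is the graph of a concave function. If $\ell(x)$ is its length, then $R=c\circ\ell$ on $V$.

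Every centrally symmetric planar convex body is a zonoid (Ref. 9). Hence,

$$\|v\|=\int|\langle\theta,v\rangle|\,d\mu(\theta)$$

for a finite measure $\mu$ on the unit vectors with $\theta_2\ge0$. Therefore, $\ell=\int\ell_\theta\,d\mu$, where $\ell_\theta(x)$ is the variation of $\langle\theta,\cdot\rangle$ along the path. Put

$$\psi_\theta(\xi)=\theta_1\xi+\theta_2\phi(\xi),\qquad m_\theta(\xi)=\max_{[\alpha,\xi]}\psi_\theta.$$

Both functions are concave. Along the path, $\langle\theta,\cdot\rangle$ is a concave function of the abscissa, with maximum $\max\{\langle\theta,x\rangle,m_\theta(x_1)\}$. Thus,

$$\ell_\theta(x)=2\max\{\langle\theta,x\rangle-m_\theta(x_1),0\}+2m_\theta(x_1)-\langle\theta,a+x\rangle.\tag{7}$$

The first term is convex and the rest is concave, so $\ell$ extends to a DC function on the strip $\alpha<x_1<\beta$. Near $x^0$,

$$R(x)=c(\ell(\hat x))+x-\hat x,\qquad\hat x=(x_1,\max\{x_2,\phi(x_1)\}).$$

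Hence, $R$ is locally DC, and therefore DC.

Let $\xi_\theta$ maximize $\psi_\theta$. On $V$, formula (7) equals $\langle\theta,x-a\rangle$ when $x_1\le\xi_\theta$. It equals $|\langle\theta,x\rangle-\psi_\theta(\xi_\theta)|$ plus a constant when $x_1\ge\xi_\theta$. For a segment $[x,x']\subset V$, it follows that

$$|\ell_\theta(x)-\ell_\theta(x')|\le|\langle\theta,x-x'\rangle|.$$

Integrating gives $\|R(x)-R(x')\|\le|\ell(x)-\ell(x')|\le\|x-x'\|$. By compactness, every segment splits into finitely many pieces, each contained in $S$ or in a set such as $V$. Thus, $R$ is nonexpansive. □

**Corollary 2.1.** For a norm on $\mathbb R^n$, every convex body admits a nonexpansive DC retraction if and only if $n\le2$ or the norm comes from an inner product.

**Proof.** Sufficiency follows from Propositions 1.1 and 2.1. Necessity is a theorem of Bruck (Ref. 14): in dimension at least three, if some smooth convex body is the range of a nonexpansive retraction, then the norm comes from an inner product. □

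**2.2. Higher Dimensions.** Let $n\ge3$. After a similarity, $S$ lies in the closed unit ball and has the origin as an interior point. Its gauge then satisfies $|y|\le\gamma(y)\le\kappa|y|$ for some $\kappa$. The letter $C$ denotes constants depending only on $n$ and $\kappa$.

We shall correct the radial retraction (1) by a DC change of variables. Define

$$\Gamma(y,t)=E\gamma(y+tZ),\qquad\Psi(y,t)=E[\gamma(y+tZ)\sigma(Z)].$$

The mapping $\Psi$ is Lipschitz, vanishes for $t=0$, and is DC because $\Gamma\pm\Psi_i$ is convex. For $t>0$, integration by parts gives

$$t\nabla_y\Gamma=\Psi,\qquad t\,\partial_t\Gamma=E[\gamma(y+tZ)(\|Z\|_1-n)].$$

Both right-hand sides are differentiable and $C$-Lipschitz. Thus, $\Gamma$ is twice differentiable for $t>0$, and its Hessian has norm at most $C/t$. Write

$$g=\nabla_y\Gamma,\qquad M=\partial_y\Psi=t\nabla_y^2\Gamma,\qquad\nu=\partial_t\Psi=g+t\,\partial_tg.$$

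All three are bounded by $C$. Since the full Hessian of $\Gamma$ is positive semidefinite,

$$|\langle\nu-g,v\rangle|\le C\langle Mv,v\rangle^{1/2}.\tag{8}$$

The function $\Gamma$ is positively homogeneous, and the Euler identities read

$$\langle g,y\rangle=\Gamma-t\,\partial_t\Gamma,\qquad\langle\nu-g,y\rangle=-t^2\partial_t^2\Gamma,\qquad My=-t(\nu-g).$$

Together with $|\Gamma-\gamma|\le Ct$ and (8), they give

$$\min\{\langle g,y\rangle,\langle\nu,y\rangle\}\ge\gamma(y)-Ct,\qquad|\langle Mv,y\rangle|\le Ct\langle Mv,v\rangle^{1/2}.\tag{9}$$

The next lemma bounds the difference between $\nu$ and a true subgradient in terms of the averaged curvature $M$.

**Lemma 2.1.** Let $\eta>0$; if $n=3$, the value $\eta=0$ is also allowed. There is $K=K(n,\kappa,\eta)$ such that

$$|\langle\nu(y,t)-p,v\rangle|\le K\langle M(y,t)v,v\rangle^{1/2}+\eta|v|$$

whenever $|y|\le1$, $0<t\le1/2$, $p\in\partial\gamma(y)$, $v\ne0$, and the line $y+\mathbb Rv$ is at distance at least $1/(2\kappa)$ from the origin.

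**Proof.** Let $|v|=1$ and $m^2=\langle Mv,v\rangle$. The number $\langle p-g,v\rangle$ lies between the two numbers

$$Q_\pm=\pm[\gamma(y\pm tv)-\gamma(y)]/t-\langle g,v\rangle.$$

By (8), it suffices to bound these. The quantities $Q_\pm$ and $M$ converge when $\gamma$ is approximated locally uniformly by gauges, since the gradients converge boundedly almost everywhere. We may therefore assume that $\gamma$ is smooth away from the origin and $2\kappa$-Lipschitz.

Put $F(z)=\langle\nabla\gamma(y+tz)-g,v\rangle$. Then, $EF(Z)=0$ and $M=tE\nabla^2\gamma(y+tZ)$. For a positive semidefinite matrix $H$, we have $|Hv|^2\le\langle Hv,v\rangle\operatorname{tr}H$. Hence,

$$E|\nabla F(Z)|\le m(\operatorname{tr}M)^{1/2}\le Cm.$$

In one variable, the Fubini theorem gives $E|\phi(Z_1)-\phi(0)|\le E|\phi'(Z_1)|$. Averaging one coordinate at a time, we deduce that $E|F|\le2\sum_iE|\partial_iF|$. Therefore,

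$$\int_{|z|\le4}(|F|+|\nabla F|)\,dz\le Cm.\tag{10}$$

The numbers $Q_\pm$ are the values at the origin of the functions $z\mapsto\int_0^1F(z\pm av)\,da$. These functions are $C$-Lipschitz, because they are difference quotients of $\gamma$ up to a constant. Averaging them over the ball of radius $\theta\le1$ and using (10), we obtain

$$|Q_\pm|\le C\theta+C\theta^{-n}m.$$

This proves the case $\eta>0$.

Now let $n=3$, and let $w$ be a unit vector orthogonal to $y$ and $v$. On $[-1,1]^3$, the mapping

$$z(a,b,c)=cy+(1+tc)(av+bw)$$

is injective, satisfies $|z|\le4$, and has Jacobian at least $1/(8\kappa)$ in absolute value. Since $y+tz=(1+tc)[y+t(av+bw)]$, homogeneity gives $F(z)=F(av+bw)$. Call this value $f(a,b)$. By (10),

$$\iint_{[-1,1]^2}(|f|+|\partial_bf|)\,da\,db\le Cm.$$

Since $|f(a,0)|\le\int_{-1}^1(|f|+|\partial_bf|)\,db$, we conclude that

$$|Q_\pm|\le\int_{-1}^1|f(a,0)|\,da\le Cm.\qquad\square$$

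**Proposition 2.2.** Let $S\subset\mathbb R^n$, $n\ge3$, be a convex body normalized as above. Let $\delta>0$; if $n=3$, the value $\delta=0$ is also allowed. There is a DC boundary retraction $R$ onto $S$ such that:

(i) $R$ is $(1+\delta)$-Lipschitz;

(ii) $|R(x)-a|\le|x-a|$ for all $x\in\mathbb R^n$ and $a\in S$;

(iii) $R$ maps the unit sphere onto $\operatorname{bd}(S)$.

**Proof.** Choose $\eta$ admissible in Lemma 2.1 with $1-10\eta^2\ge(1+\delta)^{-2}$, and let $K$ be the corresponding constant. We shall take $\rho>0$ small, depending on $n,\kappa,\eta$, and then $\Lambda$ large. Put $T=6/\Lambda$ and

$$X(y,t)=y+\Lambda\Psi(y,t),\qquad y\in\operatorname{bd}(S),\quad0\le t\le T.$$

For $t>0$, we have $X=y+\Lambda tg$, and (9) gives $|g|\ge1/2$ once $\Lambda$ is large. For $a\in S$, convexity gives

$$\langle g,y-a\rangle\ge\Gamma(y,t)-\Gamma(a,t)\ge-Ct.\tag{11}$$

Hence, for large $\Lambda$,

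$$|X(y,t)-a|^2\ge|y-a|^2-2C\Lambda t^2+\Lambda^2t^2/4\ge|y-a|^2+t^2.\tag{12}$$

Next, compare $x=X(y,t)$ and $x'=X(y',t')$. Write

$$v=y'-y,\qquad\tau=t'-t,\qquad x'-x=v+e.$$

Applying (11) at both points gives $\langle e,v\rangle\ge-C/\Lambda$. Thus, for large $\Lambda$,

$$|x'-x|\ge\rho/2\quad\text{if }|v|\ge\rho.\tag{13}$$

Suppose that $|v|<\rho$. We claim that

$$|v|\le(1+\delta)|x'-x|.\tag{14}$$

This is clear if $t=t'=0$. Otherwise, evaluate $M$ and $\nu$ at $(y_\theta,t_\theta)=(y+\theta v,t+\theta\tau)$, so that

$$e=\Lambda\int_0^1(Mv+\tau\nu)\,d\theta.$$

Define $m\ge0$ and $A$ by

$$m^2=\int_0^1\langle Mv,v\rangle\,d\theta,\qquad A=Km+\eta|v|.$$

Since $m\le C|v|$, we have $A\le1/4$ for small $\rho$.

If $\rho\le1/(2\kappa)$ and $v\ne0$, then $\gamma\ge1/2$ on $[y,y']$ and $\gamma\ge1$ on the rest of the line through these points. So Lemma 2.1 applies at each $y_\theta$. For $p_\theta\in\partial\gamma(y_\theta)$, we have

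$$\int_0^1\langle p_\theta,v\rangle\,d\theta=\gamma(y')-\gamma(y)=0.$$

Therefore,

$$\langle e,v\rangle\ge\Lambda m^2-\Lambda|\tau|A,\tag{15}$$

an inequality that is trivial when $v=0$.

To bound $\tau$, take the scalar product of $e$ with $y=y_\theta-\theta v$. By (9), $\langle\nu,y\rangle\ge1-C(T+\rho)\ge1/2$. The second estimate in (9) and the equality $\Lambda T=6$ then give

$$\Lambda|\tau|\le2(|e|+Cm+\Lambda m^2).\tag{16}$$

Combining (15) and (16), we find

$$
\begin{aligned}
|x'-x|^2-|v|^2&\ge|e|^2+2\Lambda m^2-4A(|e|+Cm+\Lambda m^2)\\
&\ge\Lambda m^2-4A^2-4CAm\\
&\ge(\Lambda-4C^2-10K^2)m^2-10\eta^2|v|^2.
\end{aligned}
$$

For large $\Lambda$, this proves (14). With $\Lambda$ now fixed, (14) and (16) also bound $|\tau|$ by a constant multiple of $|x'-x|$.

Define $\Phi$ on $(1+T)S$ by

$$\Phi(w)=\pi(w)+\Lambda\Psi(\pi(w),\max\{\gamma(w)-1,0\}).$$

This mapping is DC and Lipschitz. It is the identity on $S$, and it sends $(1+t)y$ to $X(y,t)$. By (12)–(14) and the bound on $|\tau|$, it is bi-Lipschitz.

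By invariance of domain, the image of the interior of $(1+T)S$ is open. It contains the origin, and its boundary consists of points $X(y,T)$, whose norm is at least $\Lambda T/2-1=2$. Hence, it contains the open ball of radius $2$. On this ball, $R_0=\pi\circ\Phi^{-1}$ is DC, fixes $S$, and satisfies $R_0(X(y,t))=y$.

A segment in the ball splits into a piece contained in $S$ and pieces of length less than $\rho/2$ that miss $\operatorname{int}(S)$. By (13) and (14), $R_0$ is therefore $(1+\delta)$-Lipschitz.

Finally, put $R(x)=R_0(x/\max\{1,|x|\})$. The inner mapping is DC and nonexpansive, fixes $S$, and sends no exterior point into $\operatorname{int}(S)$. Thus, $R$ is a DC boundary retraction satisfying (i), and (ii) follows from (12). Each curve $t\mapsto X(y,t)$ meets the unit sphere, which gives (iii). □

**Remark 2.1.** We do not know whether $\delta=0$ is possible for every convex body when $n\ge4$. The last step of Lemma 2.1 uses the fact that, in dimension three, only one direction remains besides $v$ and the radial one.

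## 3. Applications

We now return to the two fields considered in Ref. 3. The conclusions concern the structure of the resulting problems. Evaluating the retractions requires integrals and implicit equations, and no claim is made about numerical efficiency.

**3.1. Facility Location.** Let a convex body $S\subset\mathbb R^n$, $n\ge3$, be forbidden to a new facility, and normalize it as in Section 2.2. Given demand points $a_i\in S$ and weights $w_i>0$, consider

$$\min\Big\{\sum_iw_i|x-a_i|:x\notin\operatorname{int}(S)\Big\}.\tag{17}$$

By Proposition 2.2, replacing a feasible $x$ by $R(x)$ preserves feasibility and increases none of the distances. Hence, (17) is equivalent to

$$\min_{|x|=1}\ \sum_iw_i|R(x)-a_i|.$$

This objective is DC, and its Lipschitz constant is at most $(1+\delta)\sum_iw_i$, with $\delta=0$ in three-space. The bound is independent of the shape of $S$, whereas the Lipschitz constant of the radial parametrization is unbounded over thin regions.

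Suppose instead that the facility must lie in a compact convex set $S$. Let the objective be $f(x)=\sum_iw_i\gamma_i(x-a_i)$, with arbitrary gauges $\gamma_i$ and weights of either sign. With $R$ given by (3), minimizing $f$ over $S$ is equivalent to minimizing $f\circ R$ over any box containing $S$. Corollary 1.1 supplies a DC decomposition of the new objective, and its Lipschitz constant is that of $f$ on $S$.

**3.2. Multiple-Criteria Decision Making.** Let $Y(\tau)\subset\mathbb R^n$ be a nonempty closed convex set of attainable outcomes, depending on a resource vector $\tau$. Assume that $\{(\tau,y):y\in Y(\tau)\}$ is convex. For a vector $b$ of aspiration levels, the $L_2$ compromise solution is the projection of $b$ onto $Y(\tau)$. It need not be DC even in $b$ alone.

Let $R(b,\tau)$ be the mapping (3) for $S=Y(\tau)$. The distance $d(b,\tau)$ is jointly convex. The proofs of Lemma 1.1 and Proposition 1.1 then show that $r$ and $q_z$ are jointly convex too. By (5), $R$ is DC in $(b,\tau)$, and it remains nonexpansive in $b$.

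The outcome $R(b,\tau)$ is attainable, although it need not be efficient. Its loss of optimality is of second order in $\epsilon$. Indeed, $|b-R|\le\lambda r$ and

$$\lambda^2r^2\le E|b+rZ-P(b)|^2=d^2+2nr^2,$$

so that

$$|b-R(b,\tau)|\le(1-2\epsilon^2/9)^{-1/2}\,d(b,\tau)\le(1+\epsilon^2/7)\,d(b,\tau).$$

## References

1. HARTMAN, P., *On Functions Representable as a Difference of Convex Functions*, Pacific Journal of Mathematics, Vol. 9, pp. 707–713, 1959.
2. VESELÝ, L., and ZAJÍČEK, L., *Delta-Convex Mappings between Banach Spaces and Applications*, Dissertationes Mathematicae, Vol. 289, 1989.
3. BLANQUERO, R., and CARRIZOSA, E., *Optimization of the Norm of a Vector-Valued DC Function and Applications*, Journal of Optimization Theory and Applications, Vol. 107, pp. 245–260, 2000.
4. VESELÝ, L., and ZAJÍČEK, L., *On Extensions of D.C. Functions and Convex Functions*, Journal of Convex Analysis, Vol. 17, pp. 427–440, 2010.
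5. KRUSKAL, J. B., *Two Convex Counterexamples: A Discontinuous Envelope Function and a Nondifferentiable Nearest-Point Mapping*, Proceedings of the American Mathematical Society, Vol. 23, pp. 697–703, 1969.
6. SHAPIRO, A., *Directionally Nondifferentiable Metric Projection*, Journal of Optimization Theory and Applications, Vol. 81, pp. 203–204, 1994.
7. AUBIN, J. P., and FRANKOWSKA, H., *Set-Valued Analysis*, Birkhäuser, Boston, Massachusetts, 1990.
8. PRZESŁAWSKI, K., and YOST, D., *Lipschitz Retracts, Selectors, and Extensions*, Michigan Mathematical Journal, Vol. 42, pp. 555–571, 1995.
9. SCHNEIDER, R., *Convex Bodies: The Brunn–Minkowski Theory*, 2nd Edition, Cambridge University Press, Cambridge, England, 2014.
10. LIEBERMAN, G. M., *Regularized Distance and Its Applications*, Pacific Journal of Mathematics, Vol. 117, pp. 329–352, 1985.
11. BREHM, U., *Extensions of Distance Reducing Mappings to Piecewise Congruent Mappings on $\mathbb R^m$*, Journal of Geometry, Vol. 16, pp. 187–193, 1981.
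12. FRIEDMAN, J., and LINIAL, N., *On Convex Body Chasing*, Discrete and Computational Geometry, Vol. 9, pp. 293–321, 1993.
13. KARLOVITZ, L. A., *The Construction and Application of Contractive Retractions in 2-Dimensional Normed Linear Spaces*, Indiana University Mathematics Journal, Vol. 22, pp. 473–481, 1972.
14. BRUCK, R. E., *A Characterization of Hilbert Space*, Proceedings of the American Mathematical Society, Vol. 43, pp. 173–175, 1974.
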